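# Inefficiency of the Simplex Algorithm with Least-Index or Largest-Pivot Tie-Breaking, for Every Entering Rule

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the primal simplex algorithm when ties in the ratio test are broken in one of two customary ways: by least index or by largest pivot element. For infinitely many $n$ we construct a degenerate linear program with $n$ variables, data of polynomial bit length, and a nonoptimal feasible basis with the following property. Under either tie-breaking rule, every sequence of improving pivots makes at least $n^{(\log n)/8-1/2}$ degenerate pivots before it leaves the initial vertex. Thus no method of choosing entering variables makes either rule polynomial. The bound does not apply to lexicographic tie-breaking. We also consider the relaxed algorithm, in which any nonbasic variable may enter. With least-index tie-breaking, on any program with $m$ equations, this algorithm can move along any prescribed edge at the current vertex after at most $m$ degenerate pivots. On our examples it can reach an optimal solution in at most $m+1$ pivots.

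## 1. Introduction

A simplex pivot involves two choices. One selects the entering variable, and the other selects the leaving variable from those that tie in the ratio test. The search for a polynomial pivot rule has concentrated on the first choice. The second is often settled by a convention. One convention, half of Bland's rule [5], takes the tied variable of least index. Another, favored for numerical reasons [12,13], takes the one with the largest pivot element.

Tarjan [20] showed that for network problems much can be done with the first choice alone. He gave a rule that finds a minimum-cost circulation on $n$ vertices in $n^{(\log n)/2+O(1)}$ improving pivots. (Logarithms are to base two throughout.) He also gave a polynomial rule for a *relaxed* algorithm that admits cost-increasing pivots. Both rules allow any saturated arc of the pivot cycle to leave. He raised the possibility that improving pivots alone are subject to a superpolynomial lower bound. Orlin [18] ruled this out for networks.

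For general linear programs, Magnanti and Orlin [17] showed that a suitable entering rule guarantees termination however ties are broken. Termination does not exclude *stalling*, a long sequence of degenerate pivots [1,7]. Kukharenko and Sanità [16] showed that if both choices are available, any nonoptimal vertex can be left after a linear number of improving pivots. Further results of this kind appear in [3,19]. For nondegenerate programs there are no ties, and a quasi-polynomial sequence of improving pivots always exists [14].

Known lower bounds restrict the entering rule. They treat either single rules, as in [1,11,15], or classes of rules, as in the work of Black [2], Black and Xue [4], and Disser, Loho, Maat, and Mosis [9]. They leave open whether some entering rule, perhaps one with complete knowledge of the program, is polynomial when combined with a customary tie-breaking rule.

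We show that for the two conventions above there is no such entering rule. We construct degenerate programs with $n$ variables on which *every* sequence of improving pivots obeying either convention stalls for at least $n^{(\log n)/8-1/2}$ pivots. The program is fixed in advance, and no adversary takes part in the computation. The bound therefore covers randomized rules, rules with memory, and rules with unlimited computing power. The same construction gives a bound of $\Omega(n^h)$ when the number of nonbasic variables is a constant $2h$.

We also show that the gap Tarjan contemplated between the two algorithms does occur in this setting. With least-index tie-breaking, the relaxed algorithm never needs more than $m$ degenerate pivots at a vertex, where $m$ is the number of equations. On our examples it needs at most $m+1$ pivots to reach an optimal solution.

Section 2 fixes our terminology. Section 3 restates stalling as a process of exchanging constraints. Section 4 proves the lower bound, and Section 5 proves the bound for the relaxed algorithm. Section 6 discusses variants and limitations.

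## 2. Terminology

A *linear program* is the problem of minimizing $c^Tx$ subject to $Ax=b$ and $x\ge 0$, where $A$ is an $m\times n$ matrix of rank $m$. Consider a feasible basis and a nonbasic variable $j$. The *direction* of the pivot on $j$ is the vector $u$ with $Au=0$, $u_j=1$, and all other nonbasic entries zero. The pivot is *improving* if $c^Tu<0$.

The variables that minimize $x_i/|u_i|$ subject to $u_i<0$ are *tied*, and one of them leaves the basis. The pivot is *degenerate* if the minimum is zero. The *least-index rule* selects the tied variable with smallest $i$. The *largest-pivot rule* selects a tied variable with largest $|u_i|$. The *simplex algorithm* makes only improving pivots. The *relaxed simplex algorithm* may pivot on any nonbasic variable.

A *constraint* is an inequality $f(y)\ge\beta$, where $f$ is a nonzero linear form on $\mathbb R^d$. Its *slack* at $y$ is $f(y)-\beta$. A *system* is an ordered list of constraints whose first $d$ members, the *initial constraints*, are $y_v\ge\beta_v$ for $v=1,\dots,d$.

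A *frame* is a set of $d$ constraints with linearly independent forms. Its *apex* is the point at which all of them are tight. The *expansion* of a constraint in a frame is the expression of its form as a linear combination of the forms of the frame.

For $\eta>0$, a system is *$\eta$-narrow* if each of its forms $f=\sum_v f_vy_v$ satisfies

$$f_v\ge-\eta f(\mathbf 1)\quad\text{for all }v,\tag{1}$$

where $\mathbf 1$ is the all-ones vector. Summing (1) gives $f(\mathbf 1)\ge0$, and equality would force $f=0$. Hence $f(\mathbf 1)>0$, and a narrow system is satisfied by any large multiple of $\mathbf 1$.

A *condition bound* for a finite spanning set of forms is an integer $\Omega\ge1$ with the following property. Whenever a member is expanded in a linear basis drawn from the set, the magnitudes of the coefficients sum to at most $\Omega$, and each nonzero coefficient has magnitude at least $1/\Omega$. Cramer's rule gives our first lemma.

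**Lemma 2.1.** Suppose that after multiplication by a common denominator the forms have integer coefficients of magnitude at most $U$. Then $d\cdot d!\,U^d$ is a condition bound.

The letter $S$ always denotes a nonempty subset of $\{1,\dots,d\}$. For numbers or forms $w_1,\dots,w_d$ we write $w(S)=\sum_{v\in S}w_v$. The next lemma is a standard uncrossing argument [10].

**Lemma 2.2.** Suppose $w(S)\ge|S|^2$ for all $S$. Then the sets for which equality holds form a chain. If there are $d$ of them, then $w$ is a permutation of $(1,3,\dots,2d-1)$, and each of them contains the index $i$ with $w_i=1$.

*Proof.* Incomparable sets $S,S'$ satisfy $|S\cup S'|^2+|S\cap S'|^2>|S|^2+|S'|^2$. Since $w$ is additive, equality cannot hold for both. The second statement follows by taking differences along the chain. □

## 3. Constraint Exchanges and the Simplex Algorithm

Let $H$ be a frame whose apex violates some constraint of a system. An *exchange* adds to $H$ the first violated constraint $q$ and deletes any one member of $H$ that has a positive coefficient in the expansion of $q$. The result is again a frame.

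A *run* is a finite sequence of exchanges that starts at the frame of initial constraints and ends at a frame whose apex satisfies the whole system. A system is *$T$-hard* if every run has at least $T$ exchanges. Runs are unaffected by translating the variables and by scaling variables or constraints by positive numbers.

Consider a feasible system $f_k(y)\ge\beta_k$, $1\le k\le M$, translated so that the initial constraints are $y_v\ge0$. We associate with it the program

$$\begin{aligned}\text{minimize }&-\xi\\ \text{subject to }\;&w_k=f_k(w_1,\dots,w_d)-\beta_k\xi\qquad(d<k\le M),\\ &w_{M+1}=1-\xi,\qquad w\ge0,\quad \xi\ge0.\end{aligned}\tag{2}$$

The variables are indexed in the order $w_1,\dots,w_{M+1},\xi$. Initially $w_1,\dots,w_d$ and $\xi$ are nonbasic. The initial vertex has cost $0$, and the optimal cost is $-1$.

**Lemma 3.1.** If the system is $T$-hard, then under the least-index rule every sequence of improving pivots on (2) makes at least $T$ degenerate pivots before it leaves the initial vertex.

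*Proof.* At the initial vertex $w_{M+1}=1$ is basic and all other variables are zero. Consider an improving pivot there. Scale its direction so that the $\xi$-entry is $1$, and let $y$ consist of its first $d$ entries. For $k\le M$, the $w_k$-entry is the slack of constraint $k$ at $y$.

The $d$ variables that stay nonbasic correspond to a set $H$ of constraints tight at $y$. They determine the direction, so $H$ is a frame with apex $y$. The pivot is degenerate exactly when $y$ violates some constraint. In that case the tied variables correspond to the violated constraints, and the variable of the first one, $q$, leaves.

The nonbasic variables now correspond to $H\cup\{q\}$. A pivot on $q$ would reverse the previous direction and is not improving. So the next pivot is on some $p\in H$. Its frame is $H\cup\{q\}\setminus\{p\}$, and its apex $y'$ satisfies $p$ strictly. If $\lambda$ is the coefficient of $p$ in the expansion of $q$ in $H$, then

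$$0<f_q(y'-y)=\lambda f_p(y'-y),$$

so $\lambda>0$. Thus successive frames differ by an exchange.

The first pivot must be on $\xi$, and its frame consists of the initial constraints. The frames up to the first nondegenerate pivot therefore form a run, with one exchange per degenerate pivot. □

**Lemma 3.2.** If the data are rational, the variables of (2) can be rescaled so that the largest-pivot rule agrees with the least-index rule on every degenerate improving pivot at the initial vertex. The bit length grows only polynomially.

*Proof.* By Cramer's rule there is an integer $V$ of polynomial length such that every nonzero slack at the apex of any frame has magnitude between $1/V$ and $V$. For $k\le M$, use $(2V^2)^{-k}w_k$ as a variable in place of $w_k$. The pivot elements of the tied variables are proportional to their scaled slacks, and the one of least index is strictly the largest in magnitude. □

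Rescaling changes neither the improving pivots nor the tied variables. It therefore suffices to construct hard systems.

## 4. A Superpolynomial Lower Bound

From a $T$-hard system $\Sigma$ in $d$ variables we shall build an $rT$-hard system $\Sigma'$ in $d+2$ variables. The new system contains two copies of $\Sigma$ and proceeds in $r$ rounds, each of which forces a complete run of one copy. Reusing a few copies many times is also the source of Carstensen's $n^{\Omega(\log n)}$ bound for parametric shortest paths [6].

A round works as follows. The run is first brought to a vertex of a certain polyhedron, and we have no control over which vertex. Each vertex slightly violates exactly one of several *probe* constraints, which then joins the frame. The probes involve a *clock* variable. When the clock is advanced, the probe in the frame drags the apex far away, and one copy must start again from its initial frame. In this way a fixed order of constraints responds to the choices made by the run.

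Fix $r\ge1$ and $d\ge1$, and let $1/\eta$ be an integer that is at least $d+2$. For $1\le k\le r+1$ define

$$L_k=(2d)^k,\qquad L=L_{r+1},\qquad \varepsilon_k=\frac{\eta^2}{4L\,(2L^2)^{r+1-k}}.$$

Thus $\varepsilon_{k+1}=2L^2\varepsilon_k$ and $dL\varepsilon_k\le1/4$. We assume that $\Sigma$ is $T$-hard and $\varepsilon_1$-narrow.

The variables of $\Sigma'$ are $y_1,\dots,y_d$, $t$, and the clock $s$. Put $\sigma=\sum_vy_v$ and $z_v=y_v+2t$. For each constraint $f\ge\beta$ of $\Sigma$, the *straight copy* contains $f(y)\ge\beta$ and the *tilted copy* contains $f(z)\ge\beta$. The first $d$ constraints of a copy are its *head*, and the others are its *tail*.

For $1\le k\le r+1$ and $1\le v\le d$ define the forms

$$a_0^k=t-\varepsilon_k\sigma,\qquad a_v^k=y_v-(L_k-2)t-\varepsilon_k\sigma,$$

$$g_v^k=a_v^k+(L_k-1)a_0^k=y_v+t-L_k\varepsilon_k\sigma .$$

**Lemma 4.1.**

(i) The forms $a_0^k,\dots,a_d^k$ are independent, and $y_1,\dots,y_d,t$ are nonnegative combinations of them.

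(ii) If $k\le r$ and $i\in S$, then $a^k(S)$ and $g^k(S)$ are nonnegative combinations of the independent forms $z_1,\dots,z_d,a_i^{k+1}$, with a positive coefficient on $a_i^{k+1}$.

(iii) If $k\le r$, then $a_0^k$, each $g^k(S)$, and each $z_v$ are nonnegative combinations of the independent forms $y_1,\dots,y_d,a_0^{k+1}$, with a positive coefficient on $a_0^{k+1}$.

*Proof.* We have

$$\sum_{v=1}^da_v^k+d(L_k-2)a_0^k=\bigl(1-d(L_k-1)\varepsilon_k\bigr)\sigma,$$

which is a positive multiple of $\sigma$. From $\sigma$ we obtain $t$, and then each $y_v$, as a nonnegative combination. This proves (i).

For (ii), let $\zeta=\sum_vz_v$. Then

$$a_v^k=z_v-\varepsilon_k\zeta-(L_k-2d\varepsilon_k)t,\qquad g_v^k=z_v-L_k\varepsilon_k\zeta-(1-2dL_k\varepsilon_k)t .$$

So each form in question equals $z(S)-\kappa|S|\zeta-\ell|S|t$, where $\kappa\le L\varepsilon_k$ and $1/2\le\ell\le L_k$. Likewise $a_i^{k+1}=z_i-\varepsilon_{k+1}\zeta-\ell't$, where $dL_k\le\ell'\le L$.

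Let $\mu=\ell|S|/\ell'$, so that $|S|/(2L)\le\mu\le1$. Subtracting $\mu a_i^{k+1}$ from the form leaves

$$z(S)-\mu z_i+(\mu\varepsilon_{k+1}-\kappa|S|)\zeta .$$

This is a nonnegative combination of the $z_v$, because $i\in S$, $\mu\le1$, and $\mu\varepsilon_{k+1}\ge|S|L\varepsilon_k$.

For (iii), substitute $t=a_0^{k+1}+\varepsilon_{k+1}\sigma$ and use $\varepsilon_{k+1}\ge L_k\varepsilon_k$. □

We now bring in the clock. Let $\omega$ be a condition bound for the set of all forms $y_v$, $z_v$, $a_0^k$, $a^k(S)$, $g^k(S)$ in the variables $y,t$. Define

$$\delta_{r+1}=\varepsilon_{r+1},\qquad \delta_k=\frac{\delta_{k+1}}{3\omega^2dL},\qquad b_j^k=a_j^k-\delta_ks\quad(0\le j\le d).$$

Let $F_1<\dots<F_{r+1}$ be positive integers, to be chosen below. The *clock constraint* $c_k$ is $s\ge F_k$. For $k\le r$, the *walls* of round $k$ are

$$b_0^k\ge F_k,\tag{3}$$

$$b^k(S)\ge F_k|S|^2\quad\text{for all }S,\tag{4}$$

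$$b^k(S)+(L_k-1)|S|\,(b_0^k-2F_k)\ge F_k|S|^2\quad\text{for all }S.\tag{5}$$

Let $Q_k$ be the polyhedron defined by $c_k$ and these walls. A *corner* of round $k$ is a point at which

$$s=F_k,\qquad b_0^k\in\{F_k,2F_k\},\qquad b_v^k=F_k\pi_v+(L_k-1)(2F_k-b_0^k)\quad(1\le v\le d),$$

where $\pi$ is a permutation of $(1,3,\dots,2d-1)$. The corner has *type* $0$ if $b_0^k=F_k$. Otherwise its type is the index $i$ with $\pi_i=1$.

**Lemma 4.2.** Every vertex of $Q_k$ is a corner. At a vertex of type $0$, the tight walls are among (3) and (5). At a vertex of type $i\ge1$, they are among the walls (4) and (5) with $i\in S$. A wall that is not tight at a vertex has slack at least $F_k$ there.

*Proof.* The forms of the walls have rank $d+1$. So at a vertex $c_k$ is tight, and the tight walls have rank $d+1$. Put

$$w_v=\bigl(b_v^k+(L_k-1)\min\{0,\,b_0^k-2F_k\}\bigr)/F_k .$$

Together (4) and (5) say that $w(S)\ge|S|^2$, and a wall for $S$ can be tight only if $w(S)=|S|^2$. By Lemma 2.2 such sets form a chain. The forms of the tight walls lie in the span of $b_0^k$ and the forms $b^k(S)$ with $S$ in the chain, so the chain has $d$ members.

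If $b_0^k\notin\{F_k,2F_k\}$, then (3) is not tight and at most one wall per set is tight, which is too few. Lemma 2.2 now shows that the vertex is a corner and gives the description of the tight walls. At a corner, all slacks of walls are integer multiples of $F_k$. □

**Lemma 4.3.** For $0\le j\le d$, the form $b_j^{k+1}$ attains its minimum over the corners of round $k$ exactly at those of type $j$. At every other corner it is larger by at least $F_k$.

*Proof.* Since $s$ is constant on the corners, we may consider $a_j^{k+1}$ instead. Let $\gamma=L_k\varepsilon_k$. On the corners, $g_v^k$ equals $F_k\pi_v$ plus a constant. Hence $\sum_vg_v^k=(1-d\gamma)\sigma+dt$ is constant. The form $a_0^k=t-\varepsilon_k\sigma$ takes one value at type $0$ and is larger by $F_k$ at all other types.

It follows that $t$ and $\sigma$ depend only on whether the type is $0$. In passing from type $0$ to another type, $t$ increases by some $\Delta$ and $\sigma$ decreases by $d\Delta/(1-d\gamma)$, where

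$$F_k=\Delta\Bigl(1+\frac{d\varepsilon_k}{1-d\gamma}\Bigr).$$

Thus $\Delta\ge3F_k/4$, and the decrease in $\sigma$ is at most $4d\Delta/3$. Since $\varepsilon_{k+1}\ge\varepsilon_k$, the form $a_0^{k+1}$ increases by at least $F_k$. This settles $j=0$.

For $i\ge1$ we have

$$a_i^{k+1}=g_i^k-(L_{k+1}-1)t-(\varepsilon_{k+1}-\gamma)\sigma .$$

In the same passage, the last two terms together decrease by at least $3\Delta-\Delta/3\ge2F_k$. The first term is least when $\pi_i=1$ and is otherwise larger by at least $2F_k$. □

*Probe $j$* of round $k$ is the constraint that $b_j^{k+1}$ be at least one more than its minimum over the corners of round $k$. A corner of type $j$ violates probe $j$ by exactly $1$. It satisfies the other probes with slack at least $F_k-1$.

The system $\Sigma'$ lists its constraints in the following order:

1. the initial constraints $y_v\ge-G$, $t\ge-G$, $s\ge-G$;
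2. the tilted head, then the straight head;
3. the tilted tail, then the straight tail;
4. the clock constraint $c_1$;
5. for $k=1,\dots,r$ in turn: the walls of round $k$, the probes of round $k$, and $c_{k+1}$.

Each copy keeps the order of $\Sigma$. The order within a group of walls or probes is arbitrary.

It remains to choose $F_k$ and $G$. The forms of $\Sigma'$ do not depend on these numbers, so we first fix a condition bound $\Omega$ for all the forms. Let $R_k$ be the least positive integer that bounds the magnitudes of the right-hand sides of the noninitial constraints preceding $c_k$. Set

$$F_k=4\Omega^2R_k\quad(k=1,\dots,r+1\text{ in turn}),\qquad G=\Omega F_{r+1}.$$

The choice of $G$ has the following consequence.

(\*) If a frame of $\Sigma'$ contains no initial constraint, then its apex satisfies all the initial constraints.

**Lemma 4.4.** Let $H$ be a frame consisting of $c_{k+1}$, a probe $p$ of round $k$, and $d$ other noninitial constraints that precede $c_{k+1}$. Let $q$ be a noninitial constraint that precedes $c_{k+1}$. Let $\mu$ and $\nu$ be the coefficients of $p$ and $c_{k+1}$ in the expansion of $q$ in $H$.

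(i) If $\nu>0$, then $q$ holds strictly at the apex of $H$. If also all coefficients are nonnegative, then $q$ holds strictly at every point that satisfies $H$.

(ii) Suppose that $q$ and each of the $d$ other members of $H$ is a wall of round $k$ or belongs to a head. Then $\mu>0$ implies $\nu>0$.

*Proof.* (i) At the apex, the form of $q$ has value at least $F_{k+1}/\Omega-\Omega R_{k+1}>R_{k+1}$. If all coefficients are nonnegative, the apex minimizes this form over the points satisfying $H$.

(ii) Setting $s=0$ gives an expansion among the forms used to define $\omega$. Hence $\mu\ge1/\omega$, and the magnitudes of the $d$ other coefficients sum to at most $\omega$. In a wall of round $k$ or a head constraint, the coefficient of $s$ has magnitude at most $dL\delta_k$. Comparing coefficients of $s$ gives

$$\nu\ge\delta_{k+1}/\omega-(\omega+1)dL\delta_k>0.\qquad\square$$

Let $C_k$ be the cone generated by $b_0^k,\dots,b_d^k$ and $s$.

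**Lemma 4.5.** Every constraint that precedes $c_k$ has its form in $C_k$. If $k\le r$, such a constraint has slack greater than $\Omega$ throughout $Q_k$.

*Proof.* The cone $C_k$ contains each $a_j^k$. By Lemma 4.1(i) it therefore contains $y_v$, $t$, $\sigma$, and $z_v$. In addition, $C_1$ contains $y_v-\varepsilon_1\sigma=a_v^1+(L_1-2)t$. For a form $f$ of $\Sigma$ we have

$$f(y)=\sum_v\bigl(f_v+\varepsilon_1f(\mathbf 1)\bigr)(y_v-\varepsilon_1\sigma)+d\varepsilon_1^2f(\mathbf 1)\sigma,\qquad f(z)=f(y)+2f(\mathbf 1)t .$$

Both lie in $C_1$, since $\Sigma$ is $\varepsilon_1$-narrow. This proves the first statement for $k=1$.

Lemmas 4.1(ii), 4.1(iii), and 4.4(ii) show that each $b_j^k$ lies in $C_{k+1}$, so $C_k\subseteq C_{k+1}$. The forms of the walls of round $k$ lie in $C_k$, and those of its probes lie in $C_{k+1}$. The first statement follows by induction.

On $Q_k$ every generator of $C_k$ is at least $F_k$. So the form of an earlier constraint is at least $F_k/\Omega=4\Omega R_k$, whereas its right-hand side is at most $R_k$. □

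We now follow an arbitrary run of $\Sigma'$ through round $k$. Let $\tau_k$ be the first moment at which the apex satisfies all constraints up to and including the walls of round $k$.

**Lemma 4.6.** At time $\tau_k$ the apex is a vertex of $Q_k$. Let $j$ be its type, let $X$ be the set of walls tight there, and let $p$ be probe $j$. Adding only constraints up to $c_{k+1}$, the run next reaches a frame consisting of $c_{k+1}$, $p$, and $d$ members of $X$.

*Proof.* No constraint after the walls of round $k$ has been added before time $\tau_k$. By Lemma 4.5, no constraint before $c_k$ is tight at that time. So the frame consists of $c_k$ and walls of round $k$, and its apex is a vertex of $Q_k$.

Call a constraint *remote* if it precedes $c_{k+1}$ and is not in $X\cup\{c_k,p\}$. By Lemmas 4.2, 4.3, and 4.5, every remote constraint has slack greater than $\Omega$ at the vertex.

The vertex violates $p$ by $1$. So at the apex of any frame contained in $X\cup\{c_k,p\}$, every form differs from its value at the vertex by at most $\Omega$, and no remote constraint is violated. The frame therefore stays within $X\cup\{c_k,p\}$ until the apex first satisfies all constraints before $c_{k+1}$.

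At that moment $p$ is in the frame, since otherwise the apex would still be the vertex. We claim that $c_k$ is also in the frame. If it is not, the frame contains $d+1$ members of $X$, so all the forms $b_i^k$ have the same values as at the vertex. Write $a_j^{k+1}=\sum_i\lambda_ia_i^k$. Then

$$b_j^{k+1}=\sum_i\lambda_ib_i^k-\Bigl(\delta_{k+1}-\delta_k\sum_i\lambda_i\Bigr)s,$$

and the quantity in parentheses is at least $\delta_{k+1}-\omega\delta_k>0$. Since $b_j^{k+1}$ has increased by $1$, we get $s<F_k$. This contradicts the fact that $c_k$ is satisfied.

Thus $s=F_k$, and $c_{k+1}$ is the first violated constraint. It has the same form as $c_k$, so the next exchange must replace $c_k$ by $c_{k+1}$. □

Call the straight copy *active* if $j=0$, and the tilted copy active otherwise. Let $Z$ be the frame consisting of $c_{k+1}$, $p$, and the head of the active copy.

**Lemma 4.7.** Adding only head constraints, the run next reaches the frame $Z$.

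*Proof.* Let $Y$ be the tilted head if $j\ge1$, and the union of the two heads if $j=0$. In either case $Y$ immediately follows the initial constraints in the order. By (\*), the run adds only members of $Y$ until the apex first satisfies $Y$.

Each added constraint is violated. By Lemma 4.4, its expansion therefore has a positive coefficient on neither $c_{k+1}$ nor $p$, and neither of these is deleted. When $Y$ is first satisfied, the apex thus satisfies $Z$, and the frame is contained in $X\cup Y\cup Z$.

Let $q$ be a member of $X\cup Y$ that is not in $Z$, and expand $q$ in $Z$. By Lemma 4.2 we may apply Lemma 4.1(ii) if $j\ge1$, and Lemma 4.1(iii) if $j=0$. They show that the coefficients on the head are nonnegative and the coefficient on $p$ is positive. By Lemma 4.4(ii) the coefficient on $c_{k+1}$ is positive too. By Lemma 4.4(i), $q$ holds strictly at the current apex, so it is not in the frame. Hence the frame is $Z$. □

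**Lemma 4.8.** The system $\Sigma'$ is $rT$-hard.

*Proof.* Consider any frame consisting of $c_{k+1}$, $p$, and $d$ constraints of the active copy. We first show that its apex satisfies the inactive copy.

Let $u$ be the vector $(y,t,s)=(0,1,0)$ if $j=0$, and $(2\cdot\mathbf 1,-1,0)$ if $j\ge1$. The form $s$ and all forms of the active copy vanish at $u$. The form of $p$ is positive at $u$. A form of the inactive copy has the value $2f(\mathbf 1)>0$ there, so its expansion has a coefficient $\mu>0$ on $p$. The copies do not involve $s$, so its coefficient on $c_{k+1}$ is $\mu\delta_{k+1}>0$. By Lemma 4.4(i) the inactive copy is satisfied. By (\*), so are the initial constraints.

Consequently, as long as the active copy is violated, the added constraint is the first violated one of that copy. Its expansion involves only the $d$ members of the frame that belong to the copy, so one of these is deleted. Starting from $Z$, the run therefore performs a complete run of $\Sigma$ in the active copy. This takes at least $T$ exchanges.

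From time $\tau_k$ to the end of these exchanges, every added constraint precedes the walls of round $k+1$. So for $k<r$ they are complete by time $\tau_{k+1}$, and the exchanges counted in different rounds are distinct. □

**Lemma 4.9.** After $t$ is rescaled, $\Sigma'$ is $\eta$-narrow. If $\Sigma$ has $M$ constraints, then $\Sigma'$ has at most $2M+r2^{d+3}$.

*Proof.* Let $P=2L/\eta$, and use $Pt$ as a variable in place of $t$. Multiply the initial constraint on $t$ by $P$. Each of the forms $Pb_0^{k}$, $b_1^{k},\dots,b_d^{k}$, $s$ with $k=r+1$ is now a coordinate form minus a form with coefficients in $[0,\eta/2]$. Its coefficients sum to at least $1-(d+2)\eta/2\ge1/2$, so it satisfies (1). By Lemma 4.5 every form of $\Sigma'$ is a nonnegative combination of these, and such combinations preserve (1).

The number of constraints outside the copies is $d+3+r(2^{d+1}+d+1)\le r2^{d+3}$. □

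Iterating the construction gives our main result.

**Theorem 4.10.** For all $h,r\ge1$ there is a linear program with the following properties.

- It has $n\le2r4^h+2$ variables and $n-2h$ equations.
- It has a finite optimum, and its data have bit length polynomial in $r$ and $2^h$.
- It has a feasible basis at a nonoptimal degenerate vertex from which, under the least-index rule or the largest-pivot rule, every sequence of improving pivots makes at least $r^h$ degenerate pivots before it leaves the vertex.

In particular, for infinitely many $n$ the number of pivots is at least $n^{(\log n)/8-1/2}$, with data of bit length polynomial in $n$.

*Proof.* Let $\Sigma_1$ be the system $y\ge0,\ y\ge1,\ \dots,\ y\ge r$ in one variable. It is $r$-hard, and it is $\eta$-narrow for every $\eta$.

Set $\eta_h=1/(2h)$. For $i=h-1,\dots,1$, let $\eta_i$ be the number $\varepsilon_1$ determined by $r$, $d=2i-1$, and $\eta=\eta_{i+1}$. Then build $\Sigma_{i+1}$ from $\Sigma_i$ with these parameters, for $i=1,\dots,h-1$. By Lemmas 4.8 and 4.9 and induction, $\Sigma_i$ has $2i-1$ variables and at most $2r4^i$ constraints, and it is $\eta_i$-narrow and $r^i$-hard. Being narrow, $\Sigma_h$ is feasible, so Lemmas 3.1 and 3.2 apply to it.

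We next bound the bit length, taking all condition bounds from Lemma 2.1. We have

$$\log(1/\eta_i)\le2\log(1/\eta_{i+1})+O(r^2h),$$

so all the numbers $\varepsilon_k$ and $P$ have length polynomial in $r$ and $2^h$. The forms that define $\omega$ involve only the parameters of the current level. So $\omega$ and the $\delta_k$ also have polynomial length.

Each level therefore adds polynomially many bits to the numerators and the common denominator of the forms. Hence $\Omega$ has polynomial length at every level.

The right-hand side of a wall is an integer of magnitude at most $F_k(d^2+2dL)$. That of a probe is $1$ plus a combination of integers of magnitude at most $F_k(2d+L)$, whose coefficients come from a single expansion. So each round, and each choice of $G$, adds polynomially many bits to the right-hand sides. There are fewer than $rh$ rounds over all levels.

Finally, take $r=4^h$. Then $4^h\le n\le4\cdot16^h$, so

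$$r^h=2^{2h^2}\ge2^{(\log n-2)^2/8}\ge n^{(\log n)/8-1/2}.\qquad\square$$

## 5. A Linear Bound for the Relaxed Simplex Algorithm

Under the least-index rule, the difficulty disappears once pivots need not be improving. The proof walks outward through a placing triangulation [8], although we shall not need that terminology.

Consider any linear program and a feasible basis with basic solution $x$ and nonbasic set $N$. Let $D=n-m$. For each $j$ with $x_j=0$, let $p_j$ be the form $u\mapsto u_j$ on the $D$-dimensional space $\ker A$. Let $j_1<\dots<j_q$ be the basic variables of value zero, so that $q\le m$. Let $K_i$ be the cone generated by the forms $p_j$ with $j\in N\cup\{j_1,\dots,j_i\}$.

**Lemma 5.1.** Let $f\in K_i$. Under the least-index rule, the relaxed algorithm can reach, in at most $i$ degenerate pivots, a nonbasic set $N'\subseteq N\cup\{j_1,\dots,j_i\}$ such that $f$ is a nonnegative combination of the forms $p_j$ with $j\in N'$.

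*Proof.* We use induction on $i$. The case $i=0$ is trivial. The forms $f$ for which the conclusion holds make up a finite union of closed cones, and $K_i$ is full-dimensional. So we may assume that $f$ is not in the span of any $D-1$ of the $p_j$. We may also assume that $f\notin K_{i-1}$.

Let $\theta>0$ be least such that $f'=f-\theta p_{j_i}$ lies in $K_{i-1}$. Since $K_{i-1}$ is polyhedral and $\theta$ is minimal, there is a vector $u\in\ker A$ such that every form in $K_{i-1}$ is nonnegative at $u$, $f'(u)=0$, and $u_{j_i}<0$.

Apply the induction hypothesis to $f'$, obtaining $N'$. Then $f'$ is a nonnegative combination of those forms of $N'$ that vanish at $u$. By our assumption on $f$ there are at least $D-1$ of these. Since $u\ne0$ there are exactly $D-1$.

Thus $u$ is a positive multiple of the direction of the pivot on the remaining member of $N'$. The variables of value zero that decrease along $u$ are among $j_i,\dots,j_q$, and they include $j_i$. So this pivot is degenerate, and the least-index rule selects $j_i$. The new nonbasic set has the required property for $f=f'+\theta p_{j_i}$. □

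**Theorem 5.2.** Consider the relaxed simplex algorithm with the least-index rule, at any feasible basis of any linear program with $m$ equations.

(i) For any edge of the feasible region at the current vertex, at most $m$ degenerate pivots suffice to reach a basis from which one pivot moves along that edge.

(ii) If the vertex is optimal, at most $m$ degenerate pivots suffice to reach an optimal basis.

*Proof.* (i) Let $u$ be the direction of the edge. All the forms $p_j$ are nonnegative at $u$, and those that vanish at $u$ have rank $D-1$. Choose $f$ in the cone of the latter forms but not in the span of any $D-2$ of them. Apply Lemma 5.1 with $i=q$. The resulting nonbasic set has $D-1$ members that vanish at $u$. The pivot on its remaining member moves along $u$.

(ii) By Farkas' lemma the form $u\mapsto c^Tu$ lies in $K_q$. Lemma 5.1 gives a basis whose reduced costs are all nonnegative. □

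**Theorem 5.3.** On the programs of Theorem 4.10, the relaxed algorithm with the least-index rule can reach an optimal solution from the given basis in at most $m+1$ pivots.

*Proof.* Some edge at the initial vertex increases $\xi$. Every constraint other than $\xi\le1$ is homogeneous, so this edge ends at $\xi=1$, which is optimal. Apply Theorem 5.2(i). □

## 6. Remarks

Our lower bound depends on degeneracy and on the tie-breaking rule. Most constraints in our examples are redundant, and an optimal vertex is adjacent to the initial one. The result therefore has no bearing on the diameters of polyhedra. It does not exclude a polynomial rule that breaks ties lexicographically or that controls both choices. Indeed, by [16] our examples are easy when both choices are free.

A feasibility tolerance can take the place of exact degeneracy. Write $\alpha_i=-u_i$ for the pivot elements. Harris's ratio test [13] with tolerance $\vartheta>0$ first computes $\theta=\min(x_i+\vartheta)/\alpha_i$ over the rows with $\alpha_i>0$. It then selects the largest $\alpha_i$ among those rows with $x_i/\alpha_i\le\theta$. Assume exact arithmetic, with the basic solution recomputed from the basis after each pivot.

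In the rescaled program, replace $\xi\le1$ by $\xi\le U$. For large $U$ this row plays no role while any other row has $\alpha_i>0$. Relax the other rows by generic amounts, so small that in every basis containing $w_{M+1}$ the other basic values have magnitude at most $\vartheta/3$. The program is now nondegenerate. Yet among these rows, the one with largest $\alpha_i$ always passes the test, since its ratio is at most $\vartheta/(3\alpha_i)\le\theta$. So the lower bound on the number of pivots persists.

Hard systems also have a dual interpretation. Consider maximizing $\sum_k\beta_k\lambda_k$ subject to $\sum_k\lambda_kf_k=0$ and $\lambda\ge0$. The bases of this program are the frames. An exchange is a pivot with Bland's entering rule and an arbitrary tied leaving variable. After the scaling of Lemma 3.2, Dantzig's entering rule makes the same choices. So with either entering rule, no method of breaking ties can prevent $n^{\Omega(\log n)}$ consecutive degenerate pivots in the worst case.

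Two questions remain. The first is whether the bound of Theorem 4.10 can be raised to $2^{n^{\Omega(1)}}$. Our construction doubles the previous system at each level and uses a wall for every subset of the variables, and both features would have to be avoided. The second is whether Theorem 5.2 has a polynomial analogue for the largest-pivot rule. Its proof depends on the leaving variables being ranked in a fixed order.
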